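# Kronecker-structured Variable-Metric Methods that Train a Layer in an Optimal Number of Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-propagation returns, for every example, a gradient with respect to the output of a layer, and the inputs of that layer are known exactly. Kronecker-factored quasi-Newton methods (Ren et al., 2021) rest on the idea that curvature therefore has to be learned only in the small output space. We determine how much this idea can save for convex losses. Consider a layer with $I$ outputs and $J$ inputs, $N$ examples with arbitrary convex Lipschitz losses, and a convex regularizer, and put $\nu=\min\{J,N\}$. We give a deterministic method that reaches accuracy $\epsilon$ in
$$\tilde O\big(\min\{I\nu,\ I^{5/4}\sqrt{\nu}\}\big)$$
forward-backward passes, where $\tilde O$ hides powers of $\log(IJN/\epsilon)$. No smoothness or conditioning assumption is made. We also prove a matching lower bound for all deterministic methods that evaluate the regularizer polynomially often, provided that $I$ is at least polylogarithmic. A square layer of width $m$ thus takes $\tilde\Theta(m^{7/4})$ passes, whereas cutting-plane methods take $\tilde O(m^2)$. Our bounds count oracle calls, not arithmetic.

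## 1 Introduction

First-order methods train a layer with cheap iterations, but their number grows polynomially with a condition number or, for nonsmooth losses, with $1/\epsilon$. Cutting-plane methods remove this dependence for convex problems (Vaidya, 1996; Lee et al., 2015). They use about one gradient per parameter, which cannot be improved for unstructured convex functions (Nemirovski & Yudin, 1983). For a layer, this means about $IJ$ passes over the data.

Second-order methods for deep learning exploit the structure of a layer instead. KFAC (Martens & Grosse, 2015; Grosse & Martens, 2016) replaces each block of the Fisher matrix by a Kronecker product. K-BFGS (Goldfarb et al., 2020; Ren et al., 2021) obtains one factor from the layer's inputs and learns the other from curvature pairs at its output. Ko et al. (2026) give a recent quasi-Newton method that also has a Kronecker-factored form. The convergence theorem of Ren et al. uses only upper and lower bounds on the preconditioner, so it does not show that the pairs help.

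The same structure is classical in partially separable optimization (Griewank & Toint, 1982) and in bundle methods that query all terms in parallel (Parshakova et al., 2022). The closest complexity result that we know is due to Dong et al. (2022). For $N$ convex terms with $I$ variables each, they use $\tilde O(IN)$ single-term queries, issued one after another. They also describe an interior-point approach with $\tilde O(\sqrt{IN})$ steps, in which barrier derivatives are estimated by sampling at a cost polynomial in $I$. Even at $I$ passes per step, this would not improve on cutting planes for a square layer. The $\sqrt{\mathrm{rank}}$ bound of Lee & Sidford (2014) requires an explicit linear program. The results of Jambulapati et al. (2024) concern scalar outputs and losses with growth conditions.

### 1.1 Our Contributions

We propose K-Steiner, a variable-metric method whose metric is a sum of Kronecker products built from per-example curvature pairs. It needs $\tilde O(I^{5/4}\sqrt\nu)$ passes (Theorem 5.5). More generally, it minimizes a sum of convex functions of known $k$-dimensional linear images of $x\in\mathbb R^d$ in $\tilde O(k^{3/4}\sqrt d)$ rounds, with one query per term in each round.

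We then show that both exponents are optimal for deterministic methods (Theorem 6.1). The layer structure thus gives a polynomial saving over $I\nu$ passes exactly when $\nu$ is polynomially larger than $\sqrt I$.

The main tool is an inequality for Gaussian averages of support functions (Lemma 5.1). It shows that a cut through the Steiner point pays for a rank-one dilation of the metric. As a result, each example can contradict the method's model only $\tilde O(I)$ times, however the other examples move the iterates.

## 2 Partially Separable Structure of a Layer

### 2.1 Fully-connected and Convolutional Layers

A fully-connected layer with weights $W\in\mathbb R^{I\times J}$ maps the input $a_n$ of example $n$ to $Wa_n$. With the other layers fixed, the objective is
$$f(W)=\frac1N\sum_{n=1}^N\phi_n(Wa_n)+r(W).$$
For a convolutional layer, Ren et al. assume that second derivatives between distinct spatial locations vanish. If this holds everywhere, the loss is a sum over locations. The objective then has the same form, with $n$ ranging over pairs of a data-point and a location, and $a_n$ the corresponding patch.

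Let $x=\mathrm{vec}(W)$ and $A_n=a_n^\top\otimes\mathrm{Id}$. We study the more general problem
$$\min_{x\in\mathbb B}\ f(x)=\frac1N\sum_{n=1}^N\phi_n(A_nx)+r(x),\tag{1}$$
where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$ and the matrices $A_n\in\mathbb R^{k\times d}$ are known. Let $\rho$ be the rank of the matrix obtained by stacking them. For a layer, $k=I$, $d=IJ$ and $\rho\le I\nu$.

**Assumption 2.1.** The functions $\phi_n:\mathbb R^k\to\mathbb R$ and $r:\mathbb R^d\to\mathbb R$ are convex and 1-Lipschitz. Moreover, $\|A_n\|\le1$ and $k\le\rho$.

Convexity holds, for example, for an output layer with a convex loss. It also holds for a hidden fully-connected layer once the layers above it are linearized.

### 2.2 What a Pass Reveals

In one *pass*, a method chooses $h_1,\dots,h_N\in\mathbb R^k$ and receives the value and a subgradient of each $\phi_n$ at $h_n$. This is a forward-backward pass started at the layer's output. A *call to $r$* returns a value and a subgradient of $r$ and does not touch the data. A method must succeed whichever subgradients are returned.

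We call the affine minorant defined by an oracle answer a *tangent*. We write $\|v\|_V^2=v^\top Vv$.

## 3 Our New Method

### 3.1 K-BFGS in Ren et al. (2021)

For smooth losses, the Hessian of the data term has the form $\sum_n a_na_n^\top\otimes G_n$. K-BFGS replaces it by a single product $A\otimes G$. It updates $G^{-1}$ with one pair, obtained by averaging the changes in outputs and output gradients over examples and locations.

### 3.2 What Is New in K-Steiner?

We keep the pairs of different examples separate. The full pseudo-code is in Appendix A.

An outer loop, in the spirit of level methods (Lemaréchal et al., 1995), subtracts affine minorants from the losses and rescales. This reduces (1) to $O(\log(2/\epsilon))$ instances of the following problem, with $R=16/\epsilon$ and $A_0=\mathrm{Id}$.

**Inner problem.** The functions $\psi_0,\dots,\psi_N$ are convex and $R$-Lipschitz. For $n\ge1$ we have $\psi_n\ge0$ on $\mathbb R^k$, and $\psi_0\ge0$ on $\mathbb B$. The sum $F(x)=\sum_{n=0}^N\psi_n(A_nx)$ satisfies $F(0)\le R$. Let $\hat\psi_n$ be the maximum of zero and the tangents of $\psi_n$ seen so far, and let $\hat F=\sum_n\hat\psi_n\circ A_n$. The goal is either to find $x\in\mathbb B$ with $F(x)\le4$, or to reach $\min_{\mathbb B}\hat F\ge1/2$.

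**Ingredient #1: cells.** A *cell* $Z=(P,V,\tau)$ consists of a compact convex set $P$, a matrix $V\succ0$ and an affine function $\tau$. It defines the smooth convex function
$$\Psi_Z(w)=\mathbb E_{\xi\sim\mathcal N(0,V)}\max_{u\in P}\big[\langle w+\xi,u\rangle+\tau(u)\big].$$
The gradient $\nabla\Psi_Z(w)$ is a tilted Steiner point of $P$. To *cut* the cell by an affine function $g$ with $\|\nabla g\|_{V^{-1}}\le1$ is to replace it by
$$Z^+=\big(P\cap\{g\le0\},\ \ V+\eta^2\nabla g\nabla g^\top,\ \ \tau-\eta g\big).\tag{2}$$
A *normalized cut* by $g_0$ is the cut by $g_0/\|\nabla g_0\|_{V^{-1}}$. The update of $V$ is a space dilation in the sense of Shor (1985).

The iterates lie in
$$\mathcal C=\Big\{(x,s):x\in\mathbb B,\ s\in\mathbb R_+^{N+1},\ \textstyle\sum_ns_n\le1\Big\}.$$
Each cell $Z_j$ sees a linear image $\pi_j(x,s)$ of the iterate. The *local* cell $Z_n$, for $0\le n\le N$, sees $(A_nx,s_n)$. There are also a few *global* cells, which see $x$. Our potential is
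$$\Lambda=\inf_{w}\Big\{\sum_j\Psi_{Z_j}(w_j)+\max_{c\in\mathcal C}\Big(-\sum_j\langle w_j,\pi_jc\rangle\Big)\Big\}.\tag{3}$$
At a minimizer $w$, the optimality condition gives a point $c\in\mathcal C$ with $\pi_jc=\nabla\Psi_{Z_j}(w_j)$ for all $j$. We call it a *center*.

**Ingredient #2: per-example curvature pairs.** The method maintains a metric
$$H=\mathrm{Id}/d+\sum_{n\ge1}A_n^\top G_nA_n,$$
whose second term is $\sum_na_na_n^\top\otimes G_n$ for a layer. Write $\|y\|_{n,H}=\|A_n^\top y\|_{H^{-1}}$.

At a center $(x,s)$, each example is probed at two points $A_nx\pm e_n$. Example $n$ *fails* if the mean of the two values exceeds $s_n$. Its gradient difference then gives a rank-one update of $G_n$, scaled as for online $\ell_1$ Lewis weights (Cohen & Peng, 2015; Woodruff & Yasuda, 2023). No secant equation is imposed.

**Ingredient #3: averaging through failures.** Some example may fail in every iteration, so we cannot wait for a center at which none fails. We average the centers into an *anchor* point, whose margin absorbs the failures. A third pass tests a point between the center and the anchor, as in in-out separation (Ben-Ameur & Neto, 2007). If the center is too far off to be absorbed, this test yields a deep global cut and the iteration is called *null*. Otherwise it is called *serious*.

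## 4 Space and Computational Requirements

Table 1 compares the guarantees for a layer, omitting logarithmic factors.

**Table 1.** Passes needed for accuracy $\epsilon$.

| Method | Passes | $I=J=N=m$ |
|---|---|---|
| Subgradient method | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Cutting planes | $IJ$ | $m^2$ |
| Interior point with sampled barriers | $\sqrt{IN}\,\mathrm{poly}(I)$ | $m\cdot\mathrm{poly}(m)$ |
| K-Steiner | $\min\{I\nu,I^{5/4}\sqrt\nu\}$ | $m^{7/4}$ |
| Deterministic lower bound | $\min\{I\nu,I^{5/4}\sqrt\nu\}$ | $m^{7/4}$ |

The cell and the matrix $G_n$ of one example take $\tilde O(I^2)$ numbers. However, the method as stated also stores all tangents, evaluates Gaussian integrals exactly, and selects its probes with a net of exponential size. Like the original center-of-gravity method, it establishes an oracle bound. We make no claim about its running time.

## 5 Convergence Results

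Let $0<\epsilon<1$, $U=16dN/\epsilon$ and $L=\ln U$. For a sufficiently large absolute constant $C$, set
$$\eta=\frac1{C\sqrt L},\qquad \gamma=\frac{\eta}{CL^{3/2}},\qquad B=C\rho L,\qquad \mu=\frac1{256\sqrt k},$$
$$M=\lceil C^3kL^2\rceil,\qquad \lambda=\lceil\sqrt\rho/k^{1/4}\rceil,\qquad T=2\lambda M,\qquad E=\lceil3L\rceil .$$
The inner method, Algorithm 2, runs for at most $E$ epochs of $T$ serious iterations each.

Our first lemma is the main tool. Bubeck et al. (2020) showed that moving the Steiner point by cuts uses up mean width. The lemma shows that the dilation and the tilt in (2) can be added at essentially no cost.

**Lemma 5.1.** Let $0<\eta\le1/8$. Suppose that $|g|\le D$ on $P$ and that $P\cap\{g\le0\}\neq\emptyset$. Then, for every $w$,
$$\Psi_{Z^+}(w)\le\Psi_Z(w)-4\eta\,g\big(\nabla\Psi_Z(w)\big)+O\big(De^{-1/(64\eta^2)}\big).$$

The next three lemmas concern one run of Algorithm 2.

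**Lemma 5.2.** Each example fails at most $M$ times. The cell $Z_0$ is cut $O(dL^2)$ times.

**Lemma 5.3.** Let $(\bar x,\bar s)$ be the anchor and $\bar H$ the metric at the start of an epoch, or at the end of the last one. Then $\bar s_0\ge\psi_0(\bar x)$. For each $n\ge1$ and each affine minorant $\ell$ of $\psi_n$,
$$\bar s_n-\ell(A_n\bar x)\ge\mu\|\nabla\ell\|_{n,\bar H}.$$

**Lemma 5.4.** A center exists in every iteration. After each completed iteration, and after each creation of a global cell,
$$0\le\Lambda\le\eta B-4\eta\gamma\lambda\mu\,n_0,$$
where $n_0$ is the number of null iterations so far.

There are therefore $\tilde O(\rho\sqrt k/\lambda)$ null iterations and $\tilde O(\lambda k)$ serious ones. Our choice of $\lambda$ balances the two.

**Theorem 5.5.** Under Assumption 2.1, a deterministic method finds $x\in\mathbb B$ with $f(x)\le\min_{\mathbb B}f+\epsilon$ using
$$O\big(\min\{\rho,\ k^{3/4}\sqrt\rho\}\,L^4\big)$$
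passes and $O(dL^4)$ calls to $r$. For a layer, the number of passes is $O(\min\{I\nu,I^{5/4}\sqrt\nu\}L^4)$.

The proofs are in Appendices B and C.

## 6 Lower Bound Results

**Theorem 6.1.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\nu=\min\{J,N\}\ge2$, $Q\ge IN$, $I\ge C_1\ln^4Q$ and $\epsilon\le(IN)^{-2}$. Let $a_n$ be the $n$th coordinate vector for $n\le\nu$, and zero otherwise. Suppose that a deterministic method makes at most $Q$ calls to $r$ and solves (1) to accuracy $\epsilon$ for all losses and regularizers satisfying Assumption 2.1. Then, on some instance, it makes at least
$$c_1\min\Big\{I\nu,\ I^{5/4}\sqrt{\nu/\ln Q}\Big\}$$
passes.

The proof, in Appendix D, hides the solution in a random sequence of columns of $W$, which must be discovered in order. Each column takes $\Omega(I)$ passes, by a resisting oracle of the kind used by Nemirovski & Yudin (1983). Later columns are concealed by a wall, an idea due to Bubeck et al. (2019). The wall has slack only about $I^{-1/2}$. Two candidate sequences may therefore share about $\sqrt I$ columns, which permits sequences of length about $I^{1/4}\sqrt\nu$.

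The two theorems together give the following.

**Corollary 6.2.** Let $\epsilon=(IN)^{-2}$ and $Q=(IJN)^c$ for a fixed $c\ge2$. Suppose that $\nu\ge2$ and that $I$ is at least a sufficiently large multiple of $\ln^4Q$. Among deterministic methods with at most $Q$ calls to $r$, the optimal worst-case number of passes is $\tilde\Theta(\min\{I\nu,I^{5/4}\sqrt\nu\})$.

## 7 Conclusion

We determined, up to logarithmic factors, the deterministic pass complexity of training a regularized layer with convex losses. For a square layer of width $m$, curvature pairs at the output reduce the bound from $m^2$ to $m^{7/4}$, and no further reduction is possible.

Our lower bound uses both determinism and the regularizer. It leaves open the complexity of randomized methods and of the case $r=0$. An efficient implementation of K-Steiner is also open.

## A Pseudo-code for K-Steiner

**Algorithm 1 (outer loop).** Query all functions at zero, and let $b_n$ be the resulting tangent of $\phi_n$. Set $\hat x=0$, $\bar f=f(0)$ and $\underline f=f(0)-2$. While $\bar f-\underline f>\epsilon$, do the following.

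1. Set $\delta=(\bar f-\underline f)/8$ and run Algorithm 2 on
$$\psi_n=\frac{\phi_n-b_n}{N\delta}\quad(n\ge1),\qquad \psi_0=\frac1\delta\Big(r+\frac1N\sum_nb_n\circ A_n-\underline f\Big).$$
2. If it returns a point $x$, set $\hat x=x$ and $\bar f=\underline f+4\delta$.
3. Otherwise $\min_{\mathbb B}\hat F\ge1/2$. By the minimax theorem, there are convex combinations $\ell_n$ of the affine pieces of $\hat\psi_n$ with $\sum_{n=0}^N\ell_n\circ A_n\ge1/2$ on $\mathbb B$. Add $N\delta\ell_n$ to $b_n$ for each $n\ge1$, and add $\delta/2$ to $\underline f$.

Return $\hat x$.

**Choice of probes.** For each $n\ge1$, fix a $U^{-C}$-net $\mathcal G_n$ of $\{y:\|A_n^\top y\|=1\}$ in the seminorm $\|A_n^\top y\|$, with $|\mathcal G_n|\le(3U^C)^k$. Its elements carry weights. The candidate probes are
$$e=(A_nH^{-1}A_n^\top)^{1/2}z/\sqrt k,\qquad z\in\{\pm1\}^k .$$
They all satisfy $|\langle y,e\rangle|\le\|y\|_{n,H}$. We say that $e$ *sees* $y$ if $|\langle y,e\rangle|\ge\|y\|_{n,H}/(2\sqrt k)$.

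By the Paley–Zygmund inequality, each $y$ is seen by at least $3/16$ of the candidates. Hence some candidate sees at least $3/16$ of the weight of $\mathcal G_n$. We take it as $e_n$.

**Algorithm 2 (inner method).** Set $H=\mathrm{Id}/d$, and let $\mathcal X$ be an empty list of affine functions. Each local cell starts with $P$ the ball of radius 2 about zero, $V=(\eta/U)^2\mathrm{Id}$ and $\tau=0$. The anchor starts at $\bar x=0$ and $\bar s_n=2R\sqrt d$ for all $n$.

*Stopping rule:* immediately after every pass and every call to $r$, stop if $\min_{\mathbb B}\hat F\ge1/2$.

For each of $E$ epochs, do the following.

1. Keep all existing cells and create the global cell
$$Z_*=\Big(\Big\{x:\|x\|\le2,\ \sum_{\chi\in\mathcal X}|\chi(x)|\le2B\Big\},\ \gamma^2H,\ 0\Big).$$
Reset all net weights to 1.

2. Repeat (a)–(e) until $T$ serious iterations have occurred in this epoch.

   (a) Compute a center $(x,s)$. Call $r$ to get a tangent $\ell$ of $\psi_0$ at $x$. If $\psi_0(x)>s_0$, make the normalized cut of $Z_0$ by $(h,t)\mapsto\ell(h)-t$ and end the iteration.

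   (b) Set $H'=H$ and choose the probes. With two passes, get tangents $\ell_n^\pm$ of $\psi_n$ at $A_nx\pm e_n$ for all $n\ge1$. If no example fails, return $x$.

   (c) Take the failing examples in turn. For example $n$, let
   $$y=\tfrac12(\nabla\ell_n^+-\nabla\ell_n^-),\qquad g_0(h,t)=\tfrac12\big(\ell_n^+(h)+\ell_n^-(h)\big)-t .$$
   If $\|y\|_{n,H}<\frac12\|y\|_{n,H'}$, skip this example. Otherwise set
   $$\beta=1/\max\{\|y\|_{n,H},\|\nabla g_0\|_{V_n^{-1}}\},\qquad \omega=\beta\|y\|_{n,H},\qquad \chi=\tfrac\beta2(\ell_n^+-\ell_n^-)\circ A_n .$$
   Cut $Z_n$ by $\beta g_0$. If $\omega>0$, append $\chi$ to $\mathcal X$ and add $\nabla\chi\nabla\chi^\top/\omega$ to $H$.

   (d) Let $p=(x+\lambda\bar x)/(1+\lambda)$. With one pass, get tangents $\ell_n$ of $\psi_n$ at $A_np$. Set $t_0=0$ and
   $$t_n=\max\{0,\ (1+\lambda)\psi_n(A_np)-s_n-\lambda\bar s_n\}\qquad(n\ge1).$$

   (e) If $\sum_nt_n>1$, the iteration is null: make the normalized cut of $Z_*$ by $\sum_{n:t_n>0}\ell_n\circ A_n-1$. Otherwise it is serious: record the point $(x,2s+t)$, and for each example $n$ that did not fail, halve the weights of the elements of $\mathcal G_n$ seen by $e_n$.

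3. Replace the anchor by the midpoint of itself and the mean of the $T$ points recorded in this epoch.

After the last epoch, return $\bar x$.

## B Proof of Lemma 5.1

Since $V\succeq\nabla g\nabla g^\top$, we can write $\xi=\xi'+\zeta\nabla g$, where $\xi'$ is a centered Gaussian and $\zeta\sim\mathcal N(0,1)$ is independent of it. Define
$$\varphi(t)=\max_{u\in P}\big[\langle w+\xi',u\rangle+\tau(u)+tg(u)\big],$$
and define $\varphi_+$ in the same way with $P\cap\{g\le0\}$ in place of $P$. With $\sigma=\sqrt{1+\eta^2}$,
$$\Psi_Z(w)=\mathbb E\varphi(\zeta),\qquad g(\nabla\Psi_Z(w))=\mathbb E\varphi'(\zeta),\qquad \Psi_{Z^+}(w)=\mathbb E\varphi_+(\sigma\zeta-\eta).$$
The middle identity follows by differentiating $\Psi_Z(w+t\nabla g)+tg(0)=\mathbb E\varphi(\zeta+t)$ at $t=0$.

Now fix $\xi'$ and put $a=1/(4\eta)$. Both $\varphi$ and $\varphi_+$ are $D$-Lipschitz, $\varphi_+$ is nonincreasing, and $\Delta=\varphi-\varphi_+\ge0$.

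By Gaussian integration by parts, $4\eta\,\mathbb E\Delta'(\zeta)=\mathbb E[\Delta(\zeta)\zeta]/a$. The region $|\zeta|\le a$ contributes at most $\mathbb E\Delta(\zeta)$. On the region $|\zeta|>a$, symmetry lets us replace $\Delta(\zeta)$ by $\Delta(\zeta)-\Delta(0)$, whose absolute value is at most $2D|\zeta|$. Thus
$$0\le\mathbb E\Delta(\zeta)-4\eta\,\mathbb E\Delta'(\zeta)+O(De^{-a^2/4}).\tag{4}$$

Next, with $\Phi$ the standard normal distribution function,
$$\mathbb E\varphi_+(\sigma\zeta-\eta)-\mathbb E\varphi_+(\zeta)=\int|\varphi_+'(t)|\Big[\Phi\Big(\frac{t+\eta}\sigma\Big)-\Phi(t)\Big]dt .$$
For $|t|\le a$ we have $(t+\eta)/\sigma-t\le\eta+a\eta^2/2=9\eta/8$. On $[t,t+9\eta/8]$, the normal density is at most $e^{9/32}\Phi'(t)$. So the bracket is at most $4\eta\Phi'(t)$. The region $|t|>a$ contributes $O(De^{-a^2/4})$, because $(a-\eta)/\sigma\ge0.9a$. Hence
$$\mathbb E\varphi_+(\sigma\zeta-\eta)\le\mathbb E\varphi_+(\zeta)-4\eta\,\mathbb E\varphi_+'(\zeta)+O(De^{-a^2/4}).\tag{5}$$
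Add (4) and (5), and average over $\xi'$. ∎

## C Proof of Theorem 5.5 and Associated Lemmas

We prove Lemmas 5.2–5.4 together, by induction over the operations of Algorithm 2. An operation is either a completed iteration or the creation of a global cell. The proof of Lemma 5.2 uses the bound $\Lambda\le\eta B$ only before the current operation. The proof of Lemma 5.3 uses only completed epochs.

Call a quantity *moderate* if it is at most $(CU)^{O(1)}$. Its logarithm is then at most $O(L\ln C)$. In Sections C.1–C.4, implied constants do not depend on $C$.

### C.1 Preliminary Bounds

Let
$$\mathcal M=\{(x,s)\in\mathcal C:\ s_n\ge\hat\psi_n(A_nx)\text{ for all }n\}.$$
This set only shrinks, and every cut is nonpositive on it. We maintain $\pi_j\mathcal M\subseteq P_j$ for all cells. Substituting $c\in\mathcal M$ into all the maxima in (3) gives
$$\Lambda\ \ge\ \sum_j\tau_j(\pi_jc)=\eta\sum_{\text{cuts }g}\big(-g(c)\big)\ \ge\ 0,\tag{6}$$
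where each cut is evaluated at the image of $c$ in its cell.

In step (c), a point $c=(x,s)\in\mathcal M$ has $s_n\ge\max\{\ell_n^+(A_nx),\ell_n^-(A_nx)\}$, so $|\chi(x)|\le-\beta g_0(c)$. By (6) and the induction hypothesis,
$$\sum_{\chi\in\mathcal X}|\chi(x)|\le B\quad\text{on }\mathcal M.$$
Hence a new global cell contains the image of $\mathcal M$ in its interior.

As long as the stopping rule has not applied, some $x^\circ\in\mathbb B$ has $\hat F(x^\circ)<1/2$. Put $s_n^\circ=\hat\psi_n(A_nx^\circ)+1/(2N+2)$, so that $c^\circ=(x^\circ,s^\circ)\in\mathcal M$. Write every cut as $g=\beta g_0$, where $g_0$ is the unscaled function in step (a), (c) or (e). Then
$$g_0(c^\circ)\le-1/(2N+2).\tag{7}$$
So $\pi_jc^\circ$ is interior to $P_j$ for every $j$. The objective in (3) is therefore coercive, and a center exists.

All queries have norm at most $1+\sqrt d$. Hence $\|\nabla g_0\|$ is moderate, and so is $|g_0|$ on the ball of radius 2. We also have $\|\nabla g_0\|\ge1/4$. This is clear for local cuts. A global cut has $g_0(x^\circ)<-1/2$, and it is positive at the center by (10) below.

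By (6) and (7), the multipliers $\beta$ of all earlier cuts sum to at most $(2N+2)B$. We use this through two observations:

- Since $\omega=\|\nabla\chi\|_{H^{-1}}$, an update of $H$ has norm at most $\|\nabla\chi\|\,\|H\|^{1/2}$. It therefore increases $\|H\|^{1/2}$ by at most $\|\nabla\chi\|\le\beta R$.
- A cut increases $\|V\|^{1/2}$ by at most $\eta\beta\|\nabla g_0\|$.

So $\|H\|$ and all $\|V_j\|$ are moderate at the start of the current operation. That operation cuts each cell at most once, with $\beta\le4\|V\|^{1/2}$. Consequently, **$\|H\|$, all $\|V_j\|$, and the bounds $D$ of Lemma 5.1 are moderate through the end of the current operation.** The exponents do not accumulate, because they are derived afresh from (6) each time.

### C.2 Proof of Lemma 5.2

A cut with $\|\nabla g\|_{V^{-1}}=1$ multiplies $\det V$ by $1+\eta^2$. Both $\|V\|$ and $\|V^{-1}\|$ are moderate. So a cell of dimension $k'$ receives $O(k'L\ln C/\eta^2)$ such cuts. This proves the claim about $Z_0$, and it also bounds the number of cuts of each global cell.

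A failure of example $n$ falls into one of three cases:

1. The cell $Z_n$ receives a cut of the kind just counted.
2. The example is not skipped and $\omega=1$. The update of $H$ then halves $\|y\|_{n,H}^2$.
3. The example is skipped. Then $\|y\|_{n,H}^2$ has already fallen by a factor of 4 in this iteration.

The matrix $\Sigma_n=A_nH^{-1}A_n^\top$ only decreases. In cases 2 and 3, its determinant on the range of $A_n$ is therefore at least halved during the iteration. Since
$$A_nA_n^\top/\|H\|\preceq\Sigma_n\preceq d\,A_nA_n^\top,$$
these cases occur $O(kL\ln C)$ times. The total number of failures is $O(C^2kL^2\ln C)$, which is at most $M$ for large $C$. ∎

In particular, the total number of cuts is moderate.

### C.3 Proof of Lemma 5.3

The initial anchor satisfies the claim, because $\psi_n(0)\le R$ and $\|\nabla\ell\|_{n,H}\le R\sqrt d$. The inequality for $\bar s_0$ is preserved by convexity, since every recorded point passed the test in step (a).

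Fix $n\ge1$ and an affine minorant $\ell$ of $\psi_n$. Write $S(x,s)=s_n-\ell(A_nx)$, and suppose that $S(\bar x,\bar s)\ge0$ at the start of an epoch. By step (d),
$$\ell(A_nx)\le s_n+t_n+\lambda S(\bar x,\bar s),\tag{8}$$
with equality if $\ell=\ell_n$ and $t_n>0$. So every recorded point has $S\ge-\lambda S(\bar x,\bar s)$.

Call a serious iteration *good* if example $n$ does not fail in it. Since $\psi_n\ge0$, a good iteration has $\psi_n(A_nx\pm e_n)\le2s_n$. Its recorded point therefore has $S\ge|\langle\nabla\ell,e_n\rangle|$.

By Lemma 5.2, the epoch has at least $T-M\ge T/2$ good iterations. Each multiplies the total weight of $\mathcal G_n$ by at most $1-3/32$. For large $C$ we have $T\ge64k\ln(3U^C)$, so the final total weight is at most $e^{-T/32}$. Every element of $\mathcal G_n$ is thus seen in at least $T/32$ good iterations.

Suppose that $A_n^\top\nabla\ell\ne0$, and put $y=\nabla\ell/\|A_n^\top\nabla\ell\|$. Take $y'\in\mathcal G_n$ nearest to $y$. Then $\|y-y'\|_{n,H}\le\sqrt d\,U^{-C}$, while $\|y\|_{n,H}\ge\|H\|^{-1/2}$. Since $\|H\|$ is moderate, for large $C$ a probe that sees $y'$ satisfies
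$$|\langle\nabla\ell,e_n\rangle|\ge\|\nabla\ell\|_{n,H}/(4\sqrt k).$$
If $A_n^\top\nabla\ell=0$, this inequality holds for every probe.

Let $H^+$ be the metric at the end of the epoch. It dominates all earlier metrics. The value of $S$ at the new anchor is therefore at least
$$\Big(\frac12-\frac{\lambda M}{2T}\Big)S(\bar x,\bar s)+\frac1{2T}\cdot\frac T{32}\cdot\frac{\|\nabla\ell\|_{n,H^+}}{4\sqrt k}\ \ge\ \mu\|\nabla\ell\|_{n,H^+}.\qquad∎$$

### C.4 Proof of Lemma 5.4

The existence of centers and the bound $\Lambda\ge0$ were shown in Section C.1. Initially, taking $w=0$ gives
$$\Lambda\le2(N+1)\sqrt{d+1}\,\eta/U\le\eta.$$

An iteration cuts each cell at most once. We may therefore apply Lemma 5.1 to all its cuts at the minimizer $w$ that defines the center $c$. Each cut $g$ contributes at most $-4\eta g(c)$ to the change in $\Lambda$, plus an error term. The error terms sum to a moderate multiple of $e^{-C^2L/64}$, which is at most $\eta$ for large $C$. It remains to bound four kinds of contributions.

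*Cuts in step (a).* These have $g(c)>0$ and contribute a negative amount.

*Cuts in step (c).* Failure means $g_0(c)+\langle y,e_n\rangle>0$. Since the example was not skipped,
$$g(c)\ge-\beta\|y\|_{n,H'}\ge-2\omega .$$
The update multiplies $\det H$ by $1+\omega$, where $\omega\le1$. The matrix $H-\mathrm{Id}/d$ has rank at most $\rho$, so
$$\sum\omega\le2\rho\ln(d\|H\|)=O(\rho L\ln C).\tag{9}$$
These cuts contribute at most $8\eta\sum\omega\le\eta B/4$ in total.

*New global cells.* Giving the new cell the multiplier $w_*=0$ shows that $\Lambda$ grows by at most $\Psi_{Z_*}(0)$. Let $v\sim\mathcal N(0,H^{-1})$, so that $\gamma Hv$ is the noise of the cell. By the form of $H$,
$$\langle Hv,x\rangle=\frac{\langle v,x\rangle}d+\sum_{\chi\in\mathcal X}\frac{\langle v,\nabla\chi\rangle}{\omega_\chi}\big(\chi(x)-\chi(0)\big),$$
where $\omega_\chi$ is the value of $\omega$ when $\chi$ was stored.

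We have $\mathbb E\|v\|\le d$. Each coefficient $\langle v,\nabla\chi\rangle/\omega_\chi$ is a centered Gaussian of variance at most 1, because $H$ has only grown. The terms with $\chi(0)$ do not depend on $x$ and have mean zero. Since $|\mathcal X|\le NM$, the usual bound on a Gaussian maximum gives
$$\Psi_{Z_*}(0)\le\gamma\Big(2+2B\sqrt{2\ln(2NM)}\Big).$$
Over $E$ epochs, this adds up to $O(\eta B\sqrt{\ln C}/C)\le\eta B/4$.

*Cuts in step (e).* Let $\bar H$ be the metric at the start of the epoch. By the equality case of (8), Lemma 5.3 and the triangle inequality,
$$g_0(x)=\sum_{n:t_n>0}\Big(s_n+t_n+\lambda\big(\bar s_n-\ell_n(A_n\bar x)\big)\Big)-1\ >\ \lambda\mu\|\nabla g_0\|_{\bar H^{-1}}.\tag{10}$$
The matrix of $Z_*$ is at least $\gamma^2\bar H$, so the normalized cut has $g(x)\ge\gamma\lambda\mu$. Each such cut contributes at most $-4\eta\gamma\lambda\mu$.

The positive contributions total at most $2\eta+\eta B/2\le\eta B$. This proves the lemma and completes the induction. ∎

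### C.5 Proof of Theorem 5.5

*Algorithm 2 solves the inner problem.* If it returns in step (b), convexity gives $F(x)\le\sum_ns_n\le1$. Each recorded point has $\sum_n(2s_n+t_n)\le3$, and initially $\sum_n\bar s_n\le4U\le2^E$. After $E$ epochs, Lemma 5.3 therefore gives $F(\bar x)\le\sum_n\bar s_n\le4$. The only other exit is the stopping rule.

*Cost of one run.* By Lemma 5.4, the number of passes is at most
$$3\Big(\frac B{4\gamma\lambda\mu}+ET+1\Big)=O\Big(\Big(\frac{\rho\sqrt k}\lambda+\lambda k\Big)L^3\Big)=O\big(k^{3/4}\sqrt\rho\,L^3\big).$$
It is also at most $3(NM+1)$, since every completed null or serious iteration contains a failure. By Lemma 5.2, the number of calls to $r$ exceeds the number of passes by at most $O(dL^2)$.

*The outer loop.* Algorithm 1 maintains
$$b_n\le\phi_n,\qquad r+\frac1N\sum_nb_n\circ A_n\ge\underline f\ \text{ on }\mathbb B,\qquad f(\hat x)\le\bar f .$$
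An affine minorant of a 1-Lipschitz function on $\mathbb R^k$ is itself 1-Lipschitz. Also, $\delta>\epsilon/8$ and $f(0)-\underline f\le2$. So the functions $\psi_n$ meet the requirements of the inner problem, with $F=(f-\underline f)/\delta$. Each run multiplies $\bar f-\underline f$ by at most $15/16$, so $O(L)$ runs suffice. This proves the theorem when $k^{3/4}\sqrt\rho\le\rho$.

Otherwise, let the columns of $Y\in\mathbb R^{d\times\rho}$ be an orthonormal basis of the row space of the stacked matrix. Treat $z\mapsto\frac1N\sum_n\phi_n(A_nYz)$ as a single loss applied to $z=Y^\top x$. One pass evaluates it. For this problem $N=1$ and $k=\rho$, so the bound $3(NM+1)$ gives $O(\rho L^3)$ passes in total. ∎

## D Proof of Theorem 6.1

The auxiliary notation of this appendix is independent of that of Appendices A–C. We take $\phi_n=0$ for $n>\nu$, and we let $r$ depend only on the first $\nu$ columns of the weight matrix. We write these columns as $x_n=(\alpha_n,u_n)\in\mathbb R\times\mathbb R^{I-1}$, and we normalize at the end.

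Let $q=\ln Q$ and
$$\tau=\lfloor I/10\rfloor,\quad \delta=4\sqrt{q/I},\quad \omega=(1+\sqrt{2\tau})\delta,\quad \sigma=2\omega\delta,$$
$$z=\lfloor1/(8\sigma)\rfloor,\qquad K=\big\lfloor\min\{\nu/2,\sqrt{\nu z/12}\}\big\rfloor .$$
Then $\sigma=\Theta(q/\sqrt I)$. For large $C_1$ we have $\sigma\le1/4$, $z\ge\max\{3q,6\}$ and $K\ge1$. Hence
$$K\tau=\Omega\big(\min\{I\nu,I^{5/4}\sqrt{\nu/q}\}\big).$$

Suppose that the method always makes fewer than $K\tau$ passes. We give it one extra call to $r$, at its output $\hat x$. We run it against a randomized adversary, stopping it if the answers fit no admissible instance. We show that, with positive probability, the answers fit an instance on which $\hat x$ is inaccurate.

### D.1 The Adversary

To *draw* a vector from a subspace means to take a normalized random-sign combination of an orthonormal basis of it. Every subspace used below has dimension at least $I-1-3\tau\ge I/2$. Given the past, a drawn vector $v$ therefore satisfies $\mathbb Ee^{\langle b,v\rangle}\le e^{\|b\|^2/I}$. For successive draws $v_i$ and vectors $b_i$ fixed beforehand, it follows that
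$$\Pr\Big[\sum_i\langle b_i,v_i\rangle\ge t\Big]\le\exp\Big(-\frac{It^2}{4\sum_i\|b_i\|^2}\Big)\qquad(t>0).\tag{11}$$

**Stages.** Choose distinct columns $n_1,\dots,n_K$ uniformly at random. Stage $i$ concerns column $n_i$ and lasts for $\tau$ passes. The first stage begins before any query, and each later stage begins as soon as the previous one ends. Within a stage:

- At the start, draw $\theta$ from $\mathbb R^{I-1}$.
- On receiving the $j$th pass, draw $v_j$ orthogonal to $\theta,v_1,\dots,v_{j-1}$ and to the $u$-parts of this stage's $j$ queries to column $n_i$.
- After the last pass, draw $v_{\tau+1},\dots,v_{2\tau}$, each orthogonal to the earlier draws of the stage and to the $u$-parts of all $\tau$ queries.

When the method stops, complete the remaining stages with dummy passes at zero.

For each stage, put $\bar v=\sum_jv_j/\sqrt{2\tau}$ and define
$$g_j(\alpha,u)=\langle\theta,u\rangle-\sqrt{2\tau}\langle v_j,u\rangle-\sigma\alpha,\qquad \bar g=\frac1{2\tau}\sum_jg_j=\langle\theta-\bar v,u\rangle-\sigma\alpha .$$
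The hidden point $x^*$ has $x^*_{n_i}=(1,\theta+(1-\sigma)\bar v)$, and its other columns are zero. Thus $g_j(x^*_{n_i})=0$ for all $j$.

The *revealed point* $\tilde x$ at a given time is obtained from $x^*$ by zeroing the columns whose stage has not begun and deleting the terms $v_j$ not yet drawn.

**Answers for the losses.** Suppose that no stage has yet begun in column $n$. A query $(\alpha,u)$ creates the *wall piece*
$$(\alpha',u')\mapsto\omega\langle u/\|u\|,u'\rangle-\sigma\alpha',$$
where $u/\|u\|$ is read as zero if $u=0$. In every column, the answer is the maximum of zero, the column's wall pieces, and those of its functions $g_j$ that have been drawn. The subgradient is the gradient of a maximizing piece.

**Answers for the regularizer.** Let $\mathcal A$ be the compact family of affine functions
$$\ell(x)=\frac18+\sum_{n\in S}\big(\sigma\alpha_n+\langle b_n,u_n\rangle\big),\qquad |S|\le K,\quad\|b_n\|\le2 .$$
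Let $\mathcal A_t$ consist of those $\ell\in\mathcal A$ that are at most $-1/4$ at the revealed points of calls $1,\dots,t$. Call $t$ is answered by a piece that is largest at the query, among $\mathcal A_t$ and the pieces returned earlier.

Let $\bar g^{(i)}$ be the function $\bar g$ of stage $i$, and put
$$\ell^*(x)=\frac18-\sum_{i=1}^K\bar g^{(i)}(x_{n_i}).$$
Then $\ell^*\in\mathcal A$. At every call, some stage is in progress, with $j<\tau$ of its passes made. At the revealed point, its term is
$$\bar g=(1-\sigma)\big(1-j/(2\tau)\big)\ge3/8,$$
and the terms of all other stages vanish. So $\ell^*\in\mathcal A_t$ for every $t$, whatever the later draws are. In particular, $\mathcal A_t$ is nonempty.

### D.2 Two Likely Events

**Event 1.** For each stage, and each $u$ queried in its column before the stage began, the numbers $|\langle\theta,u\rangle|$, $|\langle\bar v,u\rangle|$ and all $|\langle v_j,u\rangle|$ are at most $\delta\|u\|$.

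There are at most $K\cdot K\tau\cdot(2\tau+2)\le Q^2$ such conditions. By (11), each fails with probability at most $2Q^{-4}$.

**Event 2.** Every piece returned for $r$ satisfies $\ell(x^*)\le0$.

Condition on the history up to the call at which $\ell$ is first returned. Then $\ell(\tilde x)\le-1/4$. Let $Z$ be the number of future stages whose column lies in the set $S$ of $\ell$. The future columns are a uniform sample from at least $\nu/2$ columns, so
$$\Pr[Z\ge z]\le\binom Kz\Big(\frac{2K}\nu\Big)^z\le\Big(\frac{2eK^2}{\nu z}\Big)^z\le2^{-z}\le Q^{-2}.$$

Now condition also on the future columns, and suppose that $Z<z$. Then
$$\ell(x^*)-\ell(\tilde x)=\sigma Z+X,\qquad\sigma Z\le1/8.$$
Here $X$ is a sum of terms $\langle b_n,\theta\rangle$ and $(1-\sigma)\langle b_n,v_j\rangle/\sqrt{2\tau}$ over future draws in at most $z$ columns. The squared norms of its coefficients sum to at most $8z$. By (11) and $z=O(\sqrt I/q)$,
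$$\Pr[X>1/8]\le e^{-I/(2048z)}\le Q^{-2}.$$

The total failure probability of the two events is at most $2Q^{-2}+2(Q+1)Q^{-2}<1$. Fix an outcome in which both hold.

### D.3 The Hard Instance

Let $\phi_n$ be the maximum of zero and all pieces of column $n$. Let $r$ be the maximum of the pieces returned for it. We check that all answers are valid for these functions.

- Before a stage begins in a column, the answer at $(\alpha,u)$ is $\max\{0,\omega\|u\|-\sigma\alpha\}$. It dominates every wall piece at that point. By Event 1, it also dominates every $g_j$.
- At the $j$th query of a stage, each later function $g_{j'}$ equals $g_j$, by orthogonality.
- After its stage, a column answers with its final function.
- For $r$, the union of $\mathcal A_t$ and the pieces returned before call $t$ only shrinks as $t$ grows. So each answer dominates, at its query, all pieces returned later.

The answer to the last call gives $r(\hat x)\ge\ell^*(\hat x)$. Since $\phi_n\ge0$ and $\phi_{n_i}\ge\bar g^{(i)}$,
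$$\sum_n\phi_n(\hat x_n)+r(\hat x)\ge\frac18 .$$

At $x^*$, every $g_j$ vanishes. By Event 1, every wall piece of a column $n_i$ is at most $2\omega\delta-\sigma=0$ there, and the wall pieces of the other columns vanish. Together with Event 2, this gives
$$\sum_n\phi_n(x_n^*)+r(x^*)\le0 .$$

Finally, $\|x^*\|\le\sqrt{3K}\le D:=\sqrt{2\nu}$. Each $\phi_n$ is $\sqrt I$-Lipschitz, and $r$ is $\sqrt{5K}$-Lipschitz. The functions
$$h\mapsto\frac{\phi_n(Dh)}{D\sqrt I},\qquad W\mapsto\frac{r(DW)}{ND\sqrt I}$$
therefore satisfy Assumption 2.1. This scaling is fixed in advance, so the adversary can apply it to all queries and answers. On the scaled instance, the error of the method is at least
$$\frac1{8N\sqrt{2\nu I}}>(IN)^{-2}\ge\epsilon,$$
which is a contradiction. ∎
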